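# Identifying Discrete Attributes and Their Hierarchy Among Latent Trait Models of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cognitive diagnosis models (CDMs) explain binary responses by binary attributes, which are often ordered by a prerequisite hierarchy. Their identifiability theory compares a CDM with other discrete models, and so leaves open whether continuous traits could produce the same responses. This paper shows that a test of fixed length can settle the question.

We define a dimension for arbitrary locally independent models. It is at most $D$ for $D$-trait compensatory models whose links have log-concave densities, and for $D$-trait models in which each item is monotone in one trait. Suppose each attribute has $2D+2$ items that detect it and otherwise depend only on its prerequisites. Then every model of dimension at most $D$ with the response distribution of the CDM splits into the classes of the CDM, and at most $D$ response probabilities vary within a class. The competing model need not be discrete, and the count $2D+2$ cannot be lowered in general.

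Given three single-attribute items per attribute, the least number of traits that reproduces these items, each being monotone in one trait, equals the width of the hierarchy. Given four, we prove finite-sample bounds against competitors in which each such item shares its trait with an item of comparable slope.

## 1 Introduction

A cognitive diagnosis model makes two substantive claims. Skills are either mastered or not, and, in the hierarchical version, some skills cannot be mastered before others (Leighton et al., 2004; Templin and Bradshaw, 2014). Ma, Ouyang and Xu (2023) proposed learning this structure with few assumptions. They fit a penalized latent class model and read the number of attributes, the hierarchy, the $Q$-matrix and the item models from the selected classes.

Their analysis of an English proficiency examination illustrates a basic difficulty. It found four ordered classes. These can be read as three skills in a linear hierarchy, following Templin and Bradshaw (2014). They can also be read as four levels of one ability, following von Davier and Haberman (2014). If a continuous ability could give exactly the same response distribution, no sample would establish that the skills exist. Likewise, a branching hierarchy might be an elaborate description of one or two traits.

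Existing identifiability results for CDMs do not address this. They compare the true model with discrete models whose size is fixed, bounded, or controlled by design conditions (Xu, 2017; Gu and Xu, 2019, 2023; Lee and Gu, 2025; Lin and Xu, 2026). The same holds for unrestricted latent class models (Allman et al., 2009; Tahmasebi et al., 2018). Wu et al. (2026) allow continuous mastery and prove local identifiability within a parametric family.

When the latent distribution is unrestricted, the known results are mostly asymptotic or negative. Douglas (2001) identifies nonparametric response functions as the test length tends to infinity. Cui and Xu (2026) show that compensatory models with a smooth positive latent density fail to be identifiable at almost every parameter, for every test length.

The closest exact results concern special models. In the Rasch model, an ability distribution with $M$ support points is unique among all distributions once there are $2M$ items (de Leeuw and Verhelst, 1986; Lindsay et al., 1991). Vandermeulen and Scott (2019) proved that an $M$-component mixture is unique among all finite mixtures given $2M$ conditionally i.i.d. observations. Both arguments use the fact that squares of latent quantities are observable. This fails when each binary item has its own unknown response function.

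This paper gives exact results for such items.

1. We define the dimension of a locally independent model and bound it for standard item response families (Proposition 1).
2. We give item counts under which every model of dimension at most $D$ that reproduces a latent class model must contain its classes (Theorem 1). For a hierarchical CDM, $2D+2$ defining items per attribute suffice, although there may be exponentially many classes (Theorem 2).
3. For a test with three or more single-attribute items per attribute, we show that those items require exactly as many monotone scales as the width of the hierarchy (Theorem 3).
4. With four such items per attribute and a pairing condition on the competitor, we remove the bound on the number of traits. A further slope condition gives finite-sample bounds (Theorem 4).

Section 2 sets up the models. Section 3 presents the general identifiability results, and Section 4 treats competitors with simple structure. Section 5 discusses limitations. All proofs are in the supplementary material.

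## 2 Model Setup

Write $[n]=\{1,\dots,n\}$. A subject gives responses $R\in\{0,1\}^J$. For $C\subseteq[J]$, $x_C$ is the corresponding subvector of $x$.

### 2.1 Hierarchical Cognitive Diagnosis Models

A hierarchy is a strict partial order on $K$ attributes. We write $k\to l$ if $k$ is a prerequisite of $l$, and put $\mathrm{pre}(l)=\{k:k\to l\}$. Attributes are numbered so that $k\to l$ implies $k<l$. The *width* $w$ is the largest number of pairwise incomparable attributes. Linear hierarchies are those with $w=1$.

A profile $\alpha$ is the set of mastered attributes, and $\alpha_k$ indicates whether $k\in\alpha$. The set $\mathcal A$ of admissible profiles consists of those containing $\mathrm{pre}(k)$ whenever they contain $k$. Profile $\alpha\in\mathcal A$ has proportion $\pi_\alpha>0$. Given $\alpha$, the responses are independent with success probabilities $\theta_\alpha\in(0,1)^J$, which are nondecreasing in $\alpha$. Let $P_0$ be the resulting distribution of $R$.

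**Definition 1 (defining items and anchors).** Item $j$ is *defining* for attribute $k$ if $\theta_{j,\alpha}$ depends only on $\alpha\cap(\mathrm{pre}(k)\cup\{k\})$ and
$$\theta_j^+:=\theta_{j,\mathrm{pre}(k)\cup\{k\}}\ >\ \theta_j^-:=\theta_{j,\mathrm{pre}(k)}.$$
It is an *anchor* for $k$ if, in addition, $\theta_{j,\alpha}$ depends only on $\alpha_k$.

No item model is imposed. A defining item may involve the prerequisites through any interactions. Under the DINA model, all defining items are anchors.

Defining items are already implicit in earlier theory. Suppose each item depends only on its required attributes and attains its largest parameter exactly when all are mastered. Conditions (1) and (2) of Theorem 1 in Ma et al. (2023), taken from Gu and Xu (2019), then imply three defining items per attribute.

Given one defining item per attribute, the unlabeled vectors $\theta_\alpha$ determine the latent structure. Indeed, $\theta_\alpha\preceq\theta_\beta$ if and only if $\alpha\subseteq\beta$: if $k$ is the smallest element of $\alpha\setminus\beta$, its defining item has $\theta_{j,\alpha}>\theta_{j,\beta}$. By Birkhoff's (1937) representation theorem, the attributes correspond to the classes that cover exactly one other class, and the hierarchy is their order. This is the principle behind Algorithm 2 of Ma et al. (2023). Our task is therefore to identify the classes.

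### 2.2 CDMs as Latent Trait Models

In any locally independent model, a subject is described by a vector $X\in[0,1]^J$ of success probabilities. Given $X$, the $R_j$ are independent Bernoulli$(X_j)$ variables. We identify the model with the distribution $G$ of $X$. The CDM is $G_0=\sum_\alpha\pi_\alpha\delta_{\theta_\alpha}$.

Call $G$ a *representation* of $P_0$ if it gives $R$ the distribution $P_0$. A polynomial is *multilinear* if its degree in each variable is at most one. Such polynomials satisfy $\mathbb Ef(X)=\mathbb Ef(R)$. Hence $G$ is a representation if and only if
$$\int f\,dG=\sum_\alpha\pi_\alpha f(\theta_\alpha)\quad\text{for every multilinear }f.\tag{1}$$

In the next two examples, the trait vector $T\in\mathbb R^D$ has an arbitrary distribution.

**Example 1 (between-item models).** Each item has $X_j=F_j(T_{c(j)})$, where $c(j)\in[D]$ and $F_j:\mathbb R\to[0,1]$ is any nondecreasing function. The case $D=1$ is the monotone unidimensional model of Mokken (1971).

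**Example 2 (compensatory models).** Each item has
$$X_j=c_j+(d_j-c_j)F_j(a_j^\top T),\qquad 0\le c_j<d_j\le1,\quad a_j\in\mathbb R^D,$$
where $F_j$ is a distribution function with a log-concave density. Intercepts are absorbed in $F_j$, and the links may differ across items. This includes the multidimensional two-, three- and four-parameter logistic and normal ogive models. It also includes linear and log links.

## 3 Identifiability Among Latent Trait Models

### 3.1 Motivation and Proposed Notion of Dimension

Some restriction on the competitor is needed, because $X=R$ is always a representation (Suppes and Zanotti, 1981). Counting traits is not enough either. If the $2^J$ response patterns are placed along a decreasing line in the plane, this representation becomes monotone in two traits.

What is wrong with $X=R$ is that it treats the noise of every item as a latent variable. We measure how many items a model can treat in this way. A *subpopulation* of $G$ is a probability distribution that is absolutely continuous with respect to $G$.

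**Definition 2 (dimension).** A set $C$ of items is *free* for $G$ if there is a subpopulation in which the responses $R_j$, $j\in C$, are mutually independent and no $X_j$, $j\in C$, is almost surely constant. The *dimension* of $G$ on $B\subseteq[J]$ is the largest size of a free subset of $B$. When $B$ is not mentioned, $B=[J]$.

Subsets of free sets are free. Thus adding $b$ arbitrary items raises the dimension by at most $b$. The representation $X=R$ of $P_0$ has dimension $J$.

**Proposition 1.** *The models of Examples 1 and 2 have dimension at most $D$.*

One ambiguity is unavoidable. Within a class, the success probability of a single item can be randomized around its mean without changing $P_0$. The next definition allows for this.

**Definition 3 (refinement).** Consider a latent class model with proportions $\pi_m>0$ and parameter vectors $\theta_m$. The model $G$ *refines* it if $G=\sum_m\pi_mG_m$, where the $G_m$ are probability distributions carried by disjoint sets, and under $G_m$ the responses are independent with success probabilities $\theta_m$.

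In a refinement, the class is a function of the competitor's latent variable, and its joint distribution with $R$ is the true one. The items that vary under $G_m$ form a free set. So if $G$ has dimension at most $D$, then $X_j=\theta_{j,m}$ throughout class $m$ for all but at most $D$ items.

### 3.2 Theoretical Properties

We begin with unrestricted latent class models. For a set $S$ of classes, let $\mathcal V(S)$ be the set of items whose parameter is not constant over $S$.

**Theorem 1 (latent class models).** *Consider a latent class model with $M\ge2$ classes and positive proportions. Suppose that*
$$|\mathcal V(S)|\ge(D+1)|S|\quad\text{for every }S\subseteq[M]\text{ with }|S|\ge2.\tag{2}$$
*Then every model of dimension at most $D$ with the same response distribution refines it.*

For $D=1$ and items that separate all classes, (2) reads $J\ge2M$. The Rasch threshold therefore remains valid, up to refinement, for arbitrary monotone response functions. Condition (2) resembles the subset condition in the generalization of Kruskal's theorem by Lovitz and Petrov (2023). Their uniqueness theorem bounds the number of competing components, while Theorem 1 allows a continuum of them.

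A hierarchical CDM may have $2^K$ classes, in which case (2) requires exponentially many items. The main result replaces this by $(2D+2)K$.

**Theorem 2 (hierarchical CDMs).** *Consider a hierarchical CDM with any hierarchy and any monotone item models.*

*(a) Suppose each attribute $k$ has a set $B_k$ of $2D+2$ defining items. Every representation of $P_0$ that has dimension at most $D$ on each $B_k$ refines the CDM.*

*(b) If each attribute has at least $2w$ defining items, then every representation of $P_0$ has dimension at least $w$.*

*(c) For every $D\ge1$, every CDM consisting of one attribute and $2D+1$ anchors has a representation that does not refine it and that belongs to both Examples 1 and 2 with $D$ traits.*

Part (a) places no restriction on how the competitor treats the remaining items. When the $B_k$ consist of anchors, the CDM itself has dimension one on each of them.

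For strictly increasing response functions, the residual variation within classes disappears unless some item has a trait of its own.

**Corollary 1 (exact identifiability).** *Assume (2), or assume a hierarchical CDM with $2D+2$ defining items per attribute. Let $G$ be a representation with $D$ traits of one of the following kinds:*

*(a) a between-item model in which all $F_j$ are strictly increasing and each trait has at least two items;*

*(b) a compensatory model in which all links have positive densities on $\mathbb R$ and each $a_j$ lies in the span of the other loading vectors.*

*Then $G$ equals the true mixing distribution.*

Thus such a logistic or normal ogive model reproduces $P_0$ only if it is the CDM itself, with the same classes, attributes and hierarchy. This complements the non-identifiability theorem of Cui and Xu (2026), which concerns a true latent distribution with a density.

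## 4 Competitors with Simple Structure

When the competitor assigns each anchor to one trait, the number of items per attribute need not grow with the number of traits. The assignment need not agree with the true attributes.

### 4.1 The Number of Traits

**Theorem 3 (width).** *Suppose each attribute has at least three anchors. The smallest number of traits in a between-item model that reproduces the joint distribution of the anchor responses is $w$. This can fail with two anchors per attribute.*

In particular, the anchors fit a monotone unidimensional model exactly when the hierarchy is linear. The reduction to one dimension discussed by von Davier and Haberman (2014) is then confined to that case. The lower bound also applies to the whole test, since a representation restricts to any subset of items.

### 4.2 Discreteness and Finite-Sample Bounds

Fix four anchors for each attribute. Call $G$ *paired* if these anchors are covered by disjoint sets of items, called scales, such that:

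- each scale has at least two items;
- within a scale, $X_j=F_j(T)$ for a common real trait $T$ and continuous, strictly increasing functions $F_j:\mathbb R\to[0,1]$.

The number of scales, the joint distribution of their traits, and the items outside them are unrestricted. For $L\ge1$, call $G$ *$L$-paired* if also
$$F_j(t)-F_j(t')\le L\{F_p(t)-F_p(t')\}$$
for all $t>t'$ and all items $j,p$ in a common scale.

For an anchor $j$, put
$$U_j=(X_j-\theta_j^-)/(\theta_j^+-\theta_j^-).\tag{3}$$
Under the CDM, $U_j$ is the mastery indicator of its attribute. Let $\Delta$ be the smallest gap $\theta_j^+-\theta_j^-$ among the fixed anchors, and define
$$\delta(G)=\max_{|S|\le4}\Big|\mathbb E_G\prod_{j\in S}R_j-\mathbb E_{G_0}\prod_{j\in S}R_j\Big|.$$

**Theorem 4 (any number of traits).**

*(a) Every paired representation of $P_0$ refines the CDM. It equals $G_0$ if its scales cover all items. Three anchors per attribute do not suffice in general.*

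*(b) Let $G$ be any $L$-paired model, and put $\eta=36L^2\delta(G)/\Delta^4$. There are binary functions $\hat\alpha_k$ of $X$ such that, under $G$,*
$$\mathbb E(U_j-\hat\alpha_k)^2\le64\eta\quad\text{for each fixed anchor }j\text{ of }k,$$
$$\mathbb P(\hat\alpha_k=0,\hat\alpha_l=1)\le528\eta\quad\text{whenever }k\to l.$$
*For all $k\ne l$, this probability differs from the CDM probability of $\{\alpha_k=0,\alpha_l=1\}$ by at most $16\sqrt\eta+65\eta$.*

To apply part (b) to $N$ independent subjects, let $r_N=\{\log(2J^4/\gamma)/(2N)\}^{1/2}$. Let $\mathcal C_N$ contain all models whose response moments of order at most four are within $r_N$ of the sample moments. By Hoeffding's inequality and a union bound, $\mathcal C_N$ covers the true model with probability at least $1-\gamma$, whether or not that model is discrete.

If the CDM is true, then on the same event every member of $\mathcal C_N$ has $\delta(G)\le2r_N$. In every $L$-paired member, both the mean squared departure from binary mastery and the proportion violating a given prerequisite are then
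$$O\Big(L^2\Delta^{-4}\sqrt{\log(J/\gamma)/N}\Big).$$
The constant does not depend on the hierarchy, the class proportions or the number of classes.

## 5 Discussion

Under the item counts above, discrete attributes and their hierarchy are properties of the response distribution. A competitor of bounded dimension cannot reproduce that distribution without containing the same classes. For the examination studied by Ma et al. (2023), Theorem 1 with $D=1$ requires that any two, three and four classes differ on at least four, six and eight items. Where these counts hold, the four-class model and a continuous ability with strictly increasing response functions are different hypotheses. We have not analyzed the data and make no claim about which fits better.

Several limitations remain. Theorems 1–3 concern population distributions, and a continuous model concentrated near the true classes approximates $P_0$ arbitrarily well. Theorem 4 quantifies the converse only for $L$-paired models. For $D\ge2$, the example in Theorem 2(c) uses response functions with flat parts, so it does not show that $2D+2$ is optimal for logistic links. Finally, local independence is assumed throughout.

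## Supplementary Material

We use three standard facts.

- **Hall's theorem.** Finite sets $E_1,\dots,E_M$ contain pairwise disjoint subsets of size $n$ if and only if every $s$ of them have a union of size at least $ns$.
- **Dilworth's (1950) theorem.** A finite partial order of width $w$ can be partitioned into $w$ chains.
- **Positive covariance.** Two bounded nondecreasing functions of one random variable have positive covariance unless one is almost surely constant. This follows from Hoeffding's covariance identity, since their upper level sets are nested.

Note also that the responses to $C$ are independent with means $y$ exactly when $\mathbb Ef(X_C)=f(y)$ for every multilinear $f$.

### S1 Proof of Proposition 1

**Lemma 1.** *In a compensatory model, let $\{a_j:j\in C\}$ be a minimal linearly dependent family. Put $Z_j=a_j^\top T$ and $Y_j=F_j(Z_j)$. Suppose that in some subpopulation the responses to $C$ are independent and $0<\mathbb EY_j<1$ for all $j\in C$. Then all $Y_j$, $j\in C$, are constant in that subpopulation.*

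*Proof.* Expectations refer to the subpopulation, and indices range over $C$. Put $y_j=\mathbb EY_j$ and let $F_j(z_j)=y_j$. Since $Y_j$ is an affine function of $X_j$, we have $\mathbb Ef(Y)=f(y)$ for multilinear $f$.

There is a relation $\sum_j\lambda_jZ_j=0$ with all $\lambda_j\ne0$. The hypotheses are preserved when $(Z_j,Y_j)$ is replaced by $(-Z_j,1-Y_j)$ and the link is reflected. So we may assume that all $\lambda_j>0$. Reflecting every item if necessary, we may also assume $\sum_j\lambda_jz_j\le0$.

A log-concave density has a log-concave survival function (Bagnoli and Bergstrom, 2005). Hence $\phi_j=1/(1-F_j)$ is convex on $\{F_j<1\}$. On $\{0<F_j<1\}$ it is the exponential of a strictly increasing convex function, and so is strictly convex. Thus for some $s_j>0$,
$$\phi_j(z)\ge\phi_j(z_j)+s_j(z-z_j)\quad\text{on }\{F_j<1\},$$
with equality only at $z_j$. On the event $A=\{Y_j<1\text{ for all }j\}$,
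$$\Lambda:=\sum_j\frac{\lambda_j}{s_j}\{\phi_j(Z_j)-\phi_j(z_j)\}\ \ge\ \sum_j\lambda_j(Z_j-z_j)\ \ge\ 0,$$
and $\Lambda=0$ only if $Z=z$.

Let $\Pi=\prod_j(1-Y_j)$, which is positive on $A$ and zero elsewhere. For each $j$,
$$\mathbb E[1_A\,\phi_j(Z_j)\Pi]\le\mathbb E\prod_{l\ne j}(1-Y_l)=\phi_j(z_j)\,\mathbb E\Pi .$$
Therefore $\mathbb E[1_A\Lambda\Pi]\le0$, and $Z=z$ almost surely on $A$. It follows that
$$\prod_j(1-y_j)=\mathbb E\Pi=\mathbb P(A)\prod_j(1-y_j),$$
so $\mathbb P(A)=1$. ∎

Now take any $D+1$ items. In Example 1, two of them share a trait, and their responses are positively correlated whenever both success probabilities vary. In Example 2, they contain a minimal dependent family. A nonconstant $Y_j$ has mean in $(0,1)$, so this family is not free by Lemma 1. In neither case are the $D+1$ items free. ∎

### S2 Two Lemmas

The classical moment argument finds a nonnegative polynomial that vanishes on the true support (Karlin and Studden, 1966). Squares are unavailable here, and the next lemma supplies a substitute. Its proof combines facial reduction (Borwein and Wolkowicz, 1981) with the standard exponential tilting argument.

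Order the polynomial ring $\mathbb R[\epsilon]$ by calling an element positive when its first nonzero coefficient is positive. Products of positive elements are positive. If a nonnegative $\mathbb R[\epsilon]$-valued function of bounded degree has integral zero, it vanishes almost everywhere. To see this, consider its coefficients in increasing order.

**Lemma 2.** *Suppose $C$ is not free for $G$, and let $y\in[0,1]^C$. There is a multilinear polynomial $h$ in $x_C$, with coefficients in $\mathbb R[\epsilon]$, such that:*

*(i) $h(y)=0$;*

*(ii) $h\ge0$ $G$-almost everywhere;*

*(iii) $h(x)>0$ for $G$-almost every $x$ satisfying $x_j\ne y_j$ for all $j\in C$.*

*Proof.* Let $\mathcal H$ be the space of real multilinear polynomials in $x_C$ that vanish at $y$. Put $\Omega_0=[0,1]^J$. If some $h_i\in\mathcal H$ is almost everywhere nonnegative on $\Omega_i$ but not almost everywhere zero there, put $\Omega_{i+1}=\Omega_i\cap\{h_i=0\}$.

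The subspace of $\mathcal H$ vanishing almost everywhere on $\Omega_i$ grows strictly at each step. So the process stops at some $\Omega_s$. The polynomial $h=\sum_{i<s}\epsilon^ih_i$ vanishes at $y$ and on $\Omega_s$, and it is positive almost everywhere outside $\Omega_s$. If $G(\Omega_s)=0$, we are done.

Otherwise, consider $\mathcal H$ modulo the polynomials that vanish almost everywhere on $\Omega_s$. Each nonzero element $g$ is positive on a subset of $\Omega_s$ of positive measure, since otherwise the process could continue with $-g$. The convex function
$$g\mapsto\int_{\Omega_s}e^g\,dG$$
therefore tends to infinity along every ray of this finite-dimensional space. It attains its minimum at some $g^*$.

The derivative at $g^*$ is zero. So the subpopulation with density proportional to $1_{\Omega_s}e^{g^*}$ gives every element of $\mathcal H$ mean zero. In this subpopulation, the responses to $C$ are independent with means $y$. Since $C$ is not free, some $X_j$, $j\in C$, is constant there. Thus $x_j=y_j$ almost everywhere on $\Omega_s$, which gives (iii). ∎

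**Lemma 3 (splitting).** *Let $G$ have dimension at most $D$ on $B$, and let $y_1,\dots,y_M\in[0,1]^B$ satisfy (2). Let $\mu$ be the restriction of $G$ to a Borel set. Suppose that*
$$\int f\,d\mu=\sum_m\int f\,d\nu_m\quad\text{for every multilinear }f\text{ on }[0,1]^J,$$
*where $\nu_m$ is a finite measure carried by $\{x_B=y_m\}$. Let $N_m$ be the set of $x$ for which $x_B$ differs from $y_m$ in at most $D$ coordinates. Then the $N_m$ are disjoint, their union carries $\mu$, and*
$$\int_{N_m}f\,d\mu=\int f\,d\nu_m\quad\text{for every }m\text{ and every multilinear }f.$$

*Proof.* Any two $y_m$ differ in at least $2D+2$ coordinates, so the $N_m$ are disjoint.

*Step 1: the support.* Take disjoint sets $C_1,\dots,C_M\subseteq B$ of size $D+1$. Let $h_m$ be the polynomial of Lemma 2 for $C_m$ and the corresponding coordinates of $y_m$. The product $\prod_mh_m$ is multilinear and vanishes whenever $x_B$ is one of the $y_m$. Its $\mu$-integral is therefore zero. Being nonnegative, it vanishes $\mu$-almost everywhere.

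There are finitely many choices of the $C_m$. So by (iii), for $\mu$-almost every $x$, the sets
$$E_m(x)=\{j\in B:x_j\ne y_{j,m}\}$$
do not contain disjoint subsets of size $D+1$. Hall's theorem gives a nonempty $S$ with
$$\Big|\bigcup_{m\in S}E_m(x)\Big|<(D+1)|S|.$$
This union contains $\mathcal V(S)$. By (2), $S$ is a singleton $\{m\}$, and then $x\in N_m$.

*Step 2: the moments.* Fix $m$. For $I\subseteq B$, put $e_I=\prod_{j\in I}(x_j-y_{j,m})$. We claim that some multilinear polynomial in $x_B$ equals $e_I$ on $N_m$ and vanishes on every other $N_n$. If $|I|>D$, the zero polynomial works.

Let $|I|\le D$. Any $s\ge1$ of the sets $\mathcal V(\{m,n\})\setminus I$, $n\ne m$, have a union of size at least $(D+1)(s+1)-D$. By Hall's theorem, they contain disjoint subsets $C_n$ of size $D+1$. The polynomial
$$e_I\prod_{n\ne m}\ \prod_{j\in C_n}\frac{x_j-y_{j,n}}{y_{j,m}-y_{j,n}}$$
is multilinear and vanishes on each $N_n$, $n\ne m$. It equals $e_I$ plus a linear combination of the $e_{I'}$ with $I'\supsetneq I$. The claim follows by downward induction on $|I|$.

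Products of the $e_I$ with multilinear monomials in the variables outside $B$ span all multilinear polynomials. So for each multilinear $f$ there is a multilinear $\tilde f$ equal to $f$ on $N_m$ and to zero on the other $N_n$. By Step 1,
$$\int_{N_m}f\,d\mu=\int\tilde f\,d\mu=\sum_n\int\tilde f\,d\nu_n=\int f\,d\nu_m.\qquad∎$$

### S3 Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Apply Lemma 3 with $B=[J]$, $\mu=G$ and $\nu_m=\pi_m\delta_{\theta_m}$. Take $G_m=G(\,\cdot\cap N_m)/\pi_m$. ∎

**Proof of Theorem 2(a).** We show by induction on $k$ that there are disjoint Borel sets $\Omega_\beta$, indexed by the admissible $\beta\subseteq[k]$, with
$$\int_{\Omega_\beta}f\,dG=\sum_{\alpha\in\mathcal A:\ \alpha\cap[k]=\beta}\pi_\alpha f(\theta_\alpha)\quad\text{for every multilinear }f.\tag{4}$$
For $k=0$ this is (1). Suppose it holds for $k-1$, and fix an admissible $\beta\subseteq[k-1]$.

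If $\mathrm{pre}(k)\not\subseteq\beta$, no admissible $\alpha$ with $\alpha\cap[k-1]=\beta$ contains $k$. We keep $\Omega_\beta$.

If $\mathrm{pre}(k)\subseteq\beta$, these profiles fall into two groups according to $\alpha_k$. Their parameters on $B_k$ are $(\theta_j^-)$ in one group and $(\theta_j^+)$ in the other. The two vectors differ in all $2D+2$ coordinates. Apply Lemma 3 with $M=2$, $B=B_k$ and $\mu$ the restriction of $G$ to $\Omega_\beta$. It gives two disjoint subsets of $\Omega_\beta$ satisfying (4) for $\beta$ and $\beta\cup\{k\}$.

At $k=K$, (4) says that $G$ refines the CDM. ∎

**Proof of Theorem 2(b).** Suppose $G$ has dimension at most $w-1$. By part (a), $G=\sum_\alpha\pi_\alpha G_\alpha$ is a refinement.

Let $W$ be a set of $w$ pairwise incomparable attributes, and put $\beta=\bigcup_{k\in W}\mathrm{pre}(k)$. Then $\beta$ is disjoint from $W$, and $\beta\cup S$ is admissible for every $S\subseteq W$. Choose a defining item $j_k$ for each $k\in W$. Its parameter at $\beta\cup S$ is $\theta^+_{j_k}$ if $k\in S$ and $\theta^-_{j_k}$ otherwise.

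In the subpopulation $2^{-w}\sum_{S\subseteq W}G_{\beta\cup S}$, these $w$ responses are independent. No $X_{j_k}$ is constant, since its mean differs between components. This is a free set of size $w$, a contradiction. ∎

**Proof of Theorem 2(c).** Use the coordinates (3). Take $\rho>0$ so small that values in $[-\rho,1+\rho]$ correspond to probabilities in $(0,1)$. Divide the items into $D-1$ pairs and one triple. Given $\alpha_1$, draw the pairs independently as follows.

- If $\alpha_1=0$, a pair equals $(-\rho,0)$ or $(1,0)$, with mean $(0,0)$.
- If $\alpha_1=1$, a pair equals $(1,0)$ or $(1,1+\rho)$, with mean $(1,1)$.

Set the three coordinates of the triple equal to $\alpha_1$. Only one coordinate of each pair varies within a class, so this is a representation.

Let $A$ be the event that all pairs equal $(1,0)$; it is the whole space if $D=1$. Given $A$, $\alpha_1$ is Bernoulli$(p)$ with $0<p<1$. On $A$, replace the common value of the triple by a variable with a density on $[-\rho,1+\rho]$ and first three moments $(p,p,p)$. This preserves all multilinear moments.

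Such a variable exists. A nonzero polynomial of degree at most three that is nonnegative on the interval cannot vanish at both $0$ and $1$. So $(p,p,p)$ is interior to the moment space of the interval. The moment vectors of densities form a dense convex subset of that space, and therefore contain its interior.

The three values of each pair are increasing, and the coordinates of the triple are equal. Thus the model is between-item with $D$ traits. Each response function can be taken linear on an interval and constant on either side, so the model is also compensatory with uniform links.

In a refinement, the triple would be constant within each class, because its coordinates are equal and uncorrelated there. Here it has a continuous component. ∎

**Proof of Corollary 1.** By Proposition 1 and Theorem 1 or 2, $G$ is a refinement. The responses are independent under each component $G_m$.

In case (a), two items on a common trait have zero covariance. One is therefore constant, and by strict monotonicity so is the other.

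In case (b), each $a_j$ belongs to a minimal dependent family and $0<Y_j<1$. Lemma 1 makes every $X_j$ constant.

In both cases $G_m=\delta_{\theta_m}$. ∎

### S4 Proof of Theorem 3

For the upper bound, partition the hierarchy into $w$ chains. Let $T_d$ count the mastered attributes in chain $d$. Each anchor is a nondecreasing step function of one $T_d$.

For the lower bound, keep a set $W$ of $w$ pairwise incomparable attributes and three anchors for each. As in the proof of Theorem 2(b), every pattern in $\{0,1\}^W$ has positive probability. Write $\kappa(j)$ for the attribute of anchor $j$.

Given a between-item representation, call the anchors on one trait a *scale*, and call two anchors in one scale a *link*. For a link $(a,c)$ and any $u\in\mathbb R$, there is $v$ such that
$$(U_a-u)(U_c-v)\ge0.\tag{5}$$
Indeed, take $v$ between the supremum of $U_c$ on $\{U_a<u\}$ and its infimum on $\{U_a>u\}$.

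*Step 1: a forbidden configuration.* We show that six distinct anchors cannot form links $(a,b)$, $(a',c)$, $(b',d)$ with
$$\kappa(a)=\kappa(a')=k,\qquad\kappa(b)=\kappa(b')=l,\qquad\{k,\kappa(c)\}\cap\{l,\kappa(d)\}=\varnothing.\tag{6}$$
The argument extends the conditional covariance inequalities of Holland and Rosenbaum (1986) by reweighting with the products (5).

Fix $(s,t)\in\{(1,0),(0,1)\}$. We first find a nonnegative product $g_k=(U_{a'}-u)(U_c-v)$ with two properties under the CDM. It vanishes when $\alpha_k\ne s$, and it is nonzero for some pattern with $\alpha_k=s$.

If $\kappa(c)\ne k$, apply (5) with $u=1-s$. If $\kappa(c)=k$, apply (5) with $u=1-s$, or with the items exchanged and $v=1-s$. Both attempts fail only if $U_{a'}(U_c-1)\ge0$ and $(U_{a'}-1)U_c\ge0$. In that case the two coordinates are always both at most $0$ or both at least $1$, and $u=v=1-s$ works.

Construct $g_l$ in the same way from $(b',d)$ and $t$. By (6), $g_kg_l$ is nonzero for some pattern. It vanishes on patterns with $(\alpha_k,\alpha_l)\ne(s,t)$.

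For each of $\kappa(c),\kappa(d)$ lying outside $\{k,l\}$, choose an unused anchor $e$ and multiply by either $X_e$ or $1-X_e$. Under the CDM, these two factors span all functions of that attribute. Some linear combination of the resulting products therefore isolates one pattern of the attributes involved and has nonzero expectation. Hence one of the products, say $g$, has nonzero expectation. It is multilinear and nonnegative under the representation, and it does not involve $a$ or $b$.

In the subpopulation with density proportional to $g$, (1) gives
$$\mathbb EU_a=s,\qquad\mathbb EU_b=t,\qquad\mathbb EU_aU_b=st.$$
The covariance is zero, so one of $U_a,U_b$ is constant there. For $(s,t)=(1,0)$, this yields a trait value with $U_a\ge1$ and $U_b\le0$. For $(s,t)=(0,1)$, it yields one with $U_a\le0$ and $U_b\ge1$. This contradicts monotonicity.

*Step 2: too few scales force the configuration.* Suppose there are fewer than $w$ scales. Choose a minimal nonempty $W'\subseteq W$ whose anchors meet fewer than $|W'|$ scales. Discard all other anchors and all empty scales.

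Any $n\ge1$ of the remaining scales meet at least $n+1$ attributes. Otherwise, deleting the attributes they meet would leave at least $|W'|-n\ge1$ attributes in at most $|W'|-1-n$ scales, contrary to minimality.

Suppose first that every attribute has two anchors in one scale. Fix one such link per attribute. Two of the $|W'|$ remaining anchors share a scale, and this gives (6).

Otherwise, some attribute $z$ has anchors $z_1,z_2,z_3$ in distinct scales $A_1,A_2,A_3$. By Hall's theorem, there are anchors $b_i\in A_i$ of three distinct attributes $k_i\ne z$. Let $b',b''$ be the other anchors of $k_1$.

If both lie in $A_1$, the links $(b_1,z_1)$, $(b',b'')$, $(z_2,b_2)$ give (6).

If instead $b'\notin A_1$, its scale contains an anchor $c$ with $\kappa(c)\notin\{k_1,z\}$. For the scale $A_2$ or $A_3$, take $b_2$ or $b_3$. Any other scale misses $z$ and meets at least two attributes. Choose $i\in\{2,3\}$ with $k_i\ne\kappa(c)$. The links $(b_1,z_1)$, $(b',c)$, $(z_i,b_i)$ give (6). This proves the lower bound.

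*Step 3: two anchors.* Take two incomparable attributes with two anchors each. Let $p=\mathbb P(\alpha_2=1\mid\alpha_1)$ equal $\rho$ when $\alpha_1=0$ and $1-\rho$ when $\alpha_1=1$. Set
$$U_1=U_2=\alpha_1,\qquad U_3=U_4=p\pm\sqrt{p(1-p)},$$
with an independent fair sign. Given $\alpha_1$, the first two moments of $U_3$ equal $p$, so (1) holds. For small $\rho>0$, the four support points are valid probability vectors and form a chain. One trait therefore suffices, although $w=2$. ∎

### S5 Proof of Theorem 4

Call two anchors $a,b$ *separable* if there are items $p,p'$ in their respective scales with $a,b,p,p'$ all distinct. This holds if they lie in different scales, or in one scale with at least four items.

**Part (b).** For $j,p$ in one scale, $F_p-F_j/L$ is nondecreasing with values in $[-1,1]$. Applying the argument for (5) to this function gives, for each $y\in[0,1]$, a number $v\in[-1,2]$ with
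$$(X_j-y)(X_p-v)\ge(X_j-y)^2/L.\tag{7}$$

Let $a,b$ be separable, where $a$ belongs to $k$ and $b$ belongs either to $k$ or to some $l$ with $k\to l$. With $v,v'$ from (7), the polynomial
$$(x_a-\theta_a^+)(x_p-v)(x_b-\theta_b^-)(x_{p'}-v')\tag{8}$$
vanishes at every $\theta_\alpha$. Its coefficients have absolute sum at most $36$, so its expectation under $G$ is at most $36\,\delta(G)$. By (7),
$$\mathbb E[(1-U_a)^2U_b^2]\le\eta.\tag{9}$$

For real $u,u'$, put $r=u(1-u')$ and $r'=(1-u)u'$, so that $r-r'=u-u'$. We claim that
$$\min_{s\in\{0,1\}}\{(u-s)^2+(u'-s)^2\}\le14(r^2+r'^2).\tag{10}$$
The map $(u,u')\mapsto(1-u,1-u')$ exchanges $r$ and $r'$, so we may assume $u'\le1/2$. Then $|u|\le2|r|$ and $|u'|\le3|r|+|r'|$, which gives (10) with $s=0$.

Among the four anchors of $k$, choose $a,a'$ in different scales if possible, and arbitrarily otherwise. They are separable, and each remaining anchor is separable from one of them. Let $\hat\alpha_k$ be the smallest minimizer in (10) for $(U_a,U_{a'})$. By (9),
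$$\mathbb E[(U_a-\hat\alpha_k)^2+(U_{a'}-\hat\alpha_k)^2]\le28\eta.$$
Separable anchors $j,j'$ of $k$ also satisfy $\mathbb E(U_j-U_{j'})^2\le4\eta$. Hence all four satisfy $\mathbb E(U_j-\hat\alpha_k)^2\le64\eta$.

Let $k\to l$, and fix an anchor $a$ of $k$. Some anchor $b$ of $l$ is separable from it: either one lies in another scale, or their common scale has at least five items. If $\hat\alpha_k=0$ and $\hat\alpha_l=1$, then
$$|U_a-\hat\alpha_k|>\tfrac12,\quad\text{or}\quad|U_b-\hat\alpha_l|>\tfrac12,\quad\text{or}\quad(1-U_a)U_b\ge\tfrac14 .$$
Markov's inequality bounds the total probability by $(256+256+16)\eta=528\eta$.

Finally, take anchors $a,b$ of any $k\ne l$. By the Cauchy–Schwarz inequality, $\mathbb E[(1-U_a)U_b]$ is within $16\sqrt\eta+64\eta$ of $\mathbb P(\hat\alpha_k=0,\hat\alpha_l=1)$. It is within $4\delta(G)/\Delta^2\le\eta$ of the corresponding CDM probability.

**Part (a).** For $j,p$ in one scale and $y\in[0,1]$, there is $v$ such that $(X_j-y)(X_p-v)$ is positive whenever $X_j\ne y$. Take $v=F_p(F_j^{-1}(y))$ if $y$ is in the range of $F_j$, and $v=-1$ or $v=2$ otherwise.

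With these choices, (8) is nonnegative and has mean zero by (1). So (9) holds with $\eta=0$. The preceding argument shows that the four $U_j$ of each attribute coincide almost surely. Thus $G$ has dimension at most one on them, and Theorem 2(a) applies with $D=1$.

If the scales cover all items, the proof of Corollary 1(a) gives $G=G_0$. The construction in Theorem 2(c) with $D=1$ shows that three anchors do not suffice. Its response functions are linear on the support and extend to continuous, strictly increasing functions on $\mathbb R$. ∎
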